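# Which moralized graphs allow high-dimensional learning of linear causal networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear structural equation model with known error variances is identifiable, but high-dimensional guarantees for learning it assume a score gap or a lower bound on every coefficient. We determine what can be learned without either assumption, when the moralized graph lies in a given undirected graph $H$. The answer is governed by one combinatorial invariant, the *funnel number* $\tau(H)$. For every $H$, the least-squares score gap at resolution $\eta$ is of order $\eta^4/\tau$, and misspecifying the variances by a factor $e^\lambda$ causes an unavoidable squared error of order $\tau\lambda$. Both statements hold with universal constants. In the Gaussian model, polylogarithmically many samples suffice if and only if $\tau$ is polylogarithmic. Bounded degree and treewidth are not enough: a graph of degree eight and treewidth three can require nearly $p^2$ samples to orient one strong edge. Finally, we give a polynomial-time estimator, based on submodular minimization, that is optimally robust to misspecification and returns a bound on its own error.

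## 1 Introduction

Linear structural equation models (SEMs) describe causal relations among $p$ variables through a directed acyclic graph (DAG). When the error variances are known up to a common factor, the covariance matrix determines the DAG (Peters and Bühlmann, 2014; Loh and Bühlmann, 2014). Loh and Bühlmann built a two-step method on this fact. They read the moralized graph off the inverse covariance matrix, and then minimize a least-squares score over the compatible DAGs. Their guarantees depend on the *gap* between the score of the true DAG and those of its competitors.

They left open how the gap depends on the graph, and whether one can check that a proposed set of variances gives the right answer. They also expected their analysis of junction trees with singleton separators to extend to bounded treewidth. Behind these questions lies a more basic one: for which moralized graphs is high-dimensional causal learning possible?

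### 1.1 Gap conditions and weak edges

Other analyses of score-based estimators also assume a gap (van de Geer and Bühlmann, 2013; Aragam et al., 2019; Chang and Kim, 2025). A second line of work orders the variables by conditional variances (Ghoshal and Honorio, 2018; Chen et al., 2019; Gao et al., 2022; Daskalakis et al., 2025; Shin et al., 2026). It recovers sparse DAGs from $O(\log p)$ samples, provided that *all* nonzero coefficients exceed a constant $\beta_{\min}$. Daskalakis et al. show that exact recovery needs order $\beta_{\min}^{-4}\log p$ samples.

These guarantees are lost as soon as one coefficient is tiny. In sparse regression this does little harm, since large coefficients can still be estimated when small ones are missed. For causal models with unknown variances, weak edges can destroy uniform consistency (Robins et al., 2003). Strieder et al. (2021) construct confidence intervals for small equal-variance models, and Zhao (2026) studies the effect of a single weak edge when variances are unknown. None of these works describes how many weak edges act together, or how their effect depends on the graph.

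### 1.2 Our contributions

Let $\tau=\tau(H)$ be the largest number of ancestors that a node can have in a DAG whose moralized graph lies in $H$. We prove the following for every $H$.

1. **Gap.** The smallest excess score of a model at distance $\eta$ from the truth is of order $\eta^4/\tau$ (Theorem 5).
2. **Misspecification.** If the variances are known within a factor $e^\lambda$, the best achievable squared error is of order $\tau\lambda$ (Theorem 7).
3. **Sample size.** Accuracy $\eta$ with confidence $1-\delta$ takes between $\tau\log(1/\delta)/\eta^4$ and $\tau\log(K/\delta)/\eta^4$ Gaussian samples, where $K$ counts the possible ancestor sets (Theorem 8). The bounds match for $\delta\le 1/K$. For constant $\delta$, the upper bound is attained by graphs with singleton separators (Theorem 10).

The upper bounds rest on a stability inequality for log-determinants. It leads to Algorithm 1, whose output $\hat c_j$ certifies the error in the $j$th structural equation (Theorem 6). The lower bounds rest on an exact construction that reverses a strong edge and spreads the resulting change in variances over order $\tau$ nodes.

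> **Algorithm 1** (estimation with a certificate)
>
> **Input:** a covariance estimate $\hat\Gamma\succ0$ and a tolerance $\lambda\ge0$.
>
> 1. Set $\Phi(S)=\log\det\hat\Gamma_{SS}-\frac{|S|}{p}\log\det\hat\Gamma+\lambda|S|$.
> 2. For each $j$, minimize $\Phi(S)+\Phi(S\cup\{j\})$ over $S\not\ni j$. Call the minimizer $\hat S_j$ and the minimum $\hat c_j$.
> 3. Let $\hat b_j$ be the regression vector of $j$ on $\hat S_j$, computed from $\hat\Gamma$.
>
> **Output:** $\hat B=(\hat b_1,\dots,\hat b_p)$ and $(\hat c_1,\dots,\hat c_p)$.

Section 2 fixes notation and Section 3 introduces the main tools. Section 4 treats the gap and misspecification, Section 5 sample sizes, and Section 6 computation. Supporting proofs are in the appendices.

## 2 Background

The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. Empty determinants equal one.

### 2.1 Graphical models

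For a DAG on $\{1,\dots,p\}$, let $\mathrm{An}(j)$ be the set of ancestors of $j$, *including* $j$, and let $a_j=|\mathrm{An}(j)|$. A set is *ancestral* if it contains the parents of all its members. The *moralized graph* joins every node to its parents and joins any two parents of a common node. Throughout, $H$ is an undirected graph with at least one edge.

### 2.2 Linear structural equation models

A matrix $B$ with columns $b_j$ is *acyclic* if the edges $k\to j$ with $B_{kj}\ne0$ form a DAG. We consider
$$X=B^TX+\epsilon,\qquad \mathrm E\,\epsilon=0,\qquad \operatorname{cov}\epsilon=\Omega=\operatorname{diag}(\omega_1,\dots,\omega_p)\succ0 .$$
The covariance matrix is $\Sigma(B,\Omega)=(I-B)^{-T}\Omega(I-B)^{-1}$. We rescale the variables so that the nominal variances equal one, and write $\Sigma(B)=\Sigma(B,I)$ and $\Theta(B)=\Sigma(B)^{-1}$. Both have determinant one.

Let $\mathcal B(H)$ be the set of acyclic matrices whose moralized graph is contained in $H$. We use containment because an arbitrarily weak edge cannot be distinguished from an absent one. With $\|v\|_\Sigma^2=v^T\Sigma v$, our loss is
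$$\ell(\hat B,B)=\max_j\|\hat b_j-b_j\|^2_{\Sigma(B)},$$
the largest mean squared error of a structural equation. Estimators need not be acyclic. If $\|B\|_2\le1/2$, then
$$\tfrac49I\preceq\Sigma(B)\preceq4I,\qquad\text{so}\qquad|\hat B_{kj}-B_{kj}|^2\le\tfrac94\,\ell(\hat B,B).\tag{1}$$
Our upper bounds in Sections 4 and 5 hold on all of $\mathcal B(H)$. Our lower bounds use only matrices with $\|B\|_2\le1/2$, and only a single entry.

## 3 Moralized graphs and funnels

### 3.1 The funnel number

**Definition 1.** A *funnel* in $H$ is a DAG on a subset of the nodes, with moralized graph contained in $H$, in which one node (the *root*) has no child and every other node has exactly one. The *funnel number* $\tau(H)$ is the largest size of a funnel. We write $K(H)$ for the number of pairs $(j,A)$ such that $A$ is the node set of a funnel with root $j$.

If $B\in\mathcal B(H)$, then $\mathrm{An}(j)$ is the node set of a funnel: for each proper ancestor, keep one edge leading toward $j$. So this definition agrees with the one in Section 1.2.

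If $H$ has no triangles, funnels are paths. Thus $\tau=3$ for a star, $\tau\asymp\log p$ for a balanced binary tree, and $\tau=p$ for a path or a grid. Triangles let funnels branch, and the line graph of any tree has $\tau=p$.

The node set of a funnel is the trace of a lazy walk of length $2\tau$ from its root. If $\Delta$ is the maximum degree of $H$, it follows that
$$K\le p(\Delta+1)^{2\tau}\ \text{ always},\qquad K\le p^2\ \text{ for forests}.\tag{2}$$

The next lemma is proved in Appendix A.

**Lemma 2.** *The graph $H$ contains two disjoint funnels of size $\lceil\tau/12\rceil$ whose roots are adjacent.*

### 3.2 Stability

For $j\notin S$, let $b_{j,S}\in\mathbb R^p$ be the population regression vector of $X_j$ on $X_S$. The next lemma, proved in Appendix B, shows that regression on a nearly ancestral set nearly recovers the structural equation.

**Lemma 3.** *Let $\Sigma=\Sigma(B,\Omega)$ and $F(S)=\log\det\Sigma_{SS}-\sum_{k\in S}\log\omega_k$. Then $F\ge0$, and $F=0$ on ancestral sets. If $j\notin S$ and $F(S\cup\{j\})\le1$, then*
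$$\|b_{j,S}-b_j\|_\Sigma^2\le\omega_j\big(F(S)+3F(S\cup\{j\})\big).$$

### 3.3 Reversing a funnel

The following lemma applies Gaussian arc reversal (Shachter and Kenley, 1989), with coefficients chosen so that all reversed error variances equal one. It is also proved in Appendix B.

**Lemma 4.** *Let $T$ be a funnel with root $u$ and weights $\omega_j\ge1$, where $\prod_j\omega_j=e^s$ and $s\le1/100$. There are two Gaussian SEMs on the nodes of $T$ with the same law:*

- *an* inward *model, supported on the edges of $T$, with error variances $\omega_j$;*
- *an* outward *model, in which $u$ has no parents and variance $e^s$, and all other errors have variance one.*

*Their moralized graphs lie in that of $T$, and their coefficient matrices have spectral norm at most $1/8$. Moreover, $\operatorname{var}X_j$ is the product of the weights of the ancestors of $j$ in $T$. If $k$ has no parents in $T$, then in both models every edge at $k$ has modulus at most $2(1-1/\omega_k)^{1/2}$.*

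Now take disjoint funnels $T,T'$ with adjacent roots $u,u'$, each with weights of product $e^s$. Put $\rho=(1-e^{-s})^{1/2}$. Define a Gaussian law $P_*$ as follows. Draw $(X_u,X_{u'})$ with variances $e^s$ and correlation $\rho$, and generate the rest of both funnels from their outward models. Any remaining variables are independent standard normals.

Under $P_*$, the variable $X_{u'}$ is $\rho X_u$ plus an independent error of variance one. So $P_*$ is also generated by the inward model on $T$, the edge $u\to u'$, and the outward model on $T'$. Call this representation $(B^0,\Omega^0)$, and call its mirror image $(B^1,\Omega^1)$. Both matrices lie in $\mathcal B(H)$, and
$$\Sigma(B^0,\Omega^0)=\Sigma(B^1,\Omega^1),\qquad B^0_{uu'}=\rho\ge\sqrt{s/2},\qquad B^1_{uu'}=0,\qquad\|B^\theta\|_2\le\tfrac14.\tag{3}$$
The matrix $\Omega^0$ carries the weights on $T$ and ones elsewhere. The matrix $\Omega^1$ does the same on $T'$.

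## 4 Score functions for DAGs

### 4.1 The gap

If the true model is $(B_0,I)$, the excess least-squares score of an acyclic $B$ is
$$g(B_0,B)=\sum_j\mathrm E(X_j-b_j^TX)^2-p=\operatorname{tr}\big(\Theta(B)\Sigma(B_0)\big)-p .$$
Loh and Bühlmann (2014) proved that $g>0$ unless $B=B_0$. Their gap is the minimum of $g$ over competitors that miss a true edge. Its infimum over $\mathcal B(H)$ is trivially zero, because that edge may be arbitrarily weak. We therefore measure the gap at a given resolution:
$$\xi(H,\eta)=\inf\{g(B_0,B):B_0\in\mathcal B(H),\ B\text{ acyclic},\ \ell(B,B_0)\ge\eta^2\}.$$

**Theorem 5.** *For every $H$ and every $0<\eta\le1/50$,*
$$\xi(H,\eta)\asymp\frac{\eta^4}{\tau(H)}.$$
*The same holds if the competitor $B$ is restricted to $\mathcal B(H)$.*

The proof is in Section 4.3. A star and a path both have treewidth one and singleton separators, yet their gaps differ by a factor of order $p$.

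### 4.2 Misspecification of variances

Suppose the input to Algorithm 1 satisfies
$$\sigma^2\Sigma(B)\preceq\hat\Gamma\preceq e^\lambda\sigma^2\Sigma(B)\quad\text{for some unknown }\sigma>0.\tag{4}$$
This holds for $\hat\Gamma=\Sigma(B,\Omega)$ whenever $\max_j\omega_j/\min_j\omega_j\le e^\lambda$. It also accommodates sampling error.

**Theorem 6.** *Let $B$ be acyclic and suppose (4) holds with $\lambda\le1/4$. Then $0\le\hat c_j\le4\lambda a_j$ for every $j$. Whenever $\hat c_j\le1$,*
$$\|\hat b_j-b_j\|^2_{\Sigma(B)}\le8\hat c_j+3\lambda\le35\lambda a_j .$$

The quantity $8\hat c_j+3\lambda$ is computed from the input. It gives a checkable condition of the kind Loh and Bühlmann asked for, relative to a stated tolerance $\lambda$. Some tolerance must be stated, since a Gaussian law fits every ordering if the variances are free.

No procedure is more robust. Define
$$\mathcal R(H,\lambda)=\inf_{\hat B}\ \sup\Big\{\ell\big(\hat B(\Sigma(B,\Omega)),B\big):B\in\mathcal B(H),\ \max_j\omega_j\le e^\lambda\min_j\omega_j\Big\},$$
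where the infimum is over all functions of the exact covariance matrix.

**Theorem 7.** *For every $H$ and every $\lambda>0$ with $\tau\lambda\le1/100$,*
$$\tau\lambda/216\le\mathcal R(H,\lambda)\le35\,\tau\lambda .$$

Both theorems are proved in Appendix C.

### 4.3 Proof of Theorem 5

*Lower bound.* Write $\Sigma=\Sigma(B_0)$ and $g=g(B_0,B)$, let $b_{0,j}$ be the columns of $B_0$, and take ancestors with respect to $B_0$. We prove that for every $j$,
$$g\ge\frac{\min\{1,\|b_j-b_{0,j}\|_\Sigma^4\}}{768\,a_j}.\tag{5}$$
Since $a_j\le\tau$, this suffices. We may assume that $x:=(3a_jg)^{1/2}\le1$.

Regress each variable on all its predecessors in a topological order of $B$. This gives a representation $\Sigma=\Sigma(\tilde B,\operatorname{diag}(e^{\nu_k}))$, and $\sum_k\nu_k=0$ because $\det\Sigma=1$. By Pythagoras' theorem,
$$g=\sum_k(e^{\nu_k}-1-\nu_k)+\sum_k\|b_k-\tilde b_k\|_\Sigma^2 .$$
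As $g\le1/3$, every $|\nu_k|\le1$. On $[-1,1]$ we have $e^\nu-1-\nu\ge\nu^2/3$, so $\sum_k\nu_k^2\le3g$.

Apply Lemma 3 to the representation $\tilde B$, with $S=\mathrm{An}(j)\setminus\{j\}$. Both $S$ and $S\cup\{j\}$ are ancestral for $B_0$, so the corresponding principal minors of $\Sigma$ equal one. Hence $F(S)=-\sum_{k\in S}\nu_k\le x$ by Cauchy–Schwarz, and likewise $F(S\cup\{j\})\le x$. Since $b_{j,S}=b_{0,j}$, the lemma gives $\|b_{0,j}-\tilde b_j\|_\Sigma^2\le4ex$. Also $\|b_j-\tilde b_j\|^2_\Sigma\le g\le x/3$. The triangle inequality yields $\|b_j-b_{0,j}\|_\Sigma^2\le16x$, which proves (5).

*Upper bound.* Take the funnels of Lemma 2, of size $m=\lceil\tau/12\rceil$. Give every node the weight $e^{s/m}$, with $s=20\eta^2$, and let $B^0,B^1$ be as in (3). By (1), $\ell(B^1,B^0)\ge\eta^2$.

Let $\Theta_*$ be the inverse covariance matrix of $P_*$. The matrix
$$\Theta(B^\theta)-\Theta_*=(I-B^\theta)\big(I-(\Omega^\theta)^{-1}\big)(I-B^\theta)^T$$
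has Frobenius norm at most $\frac94s/\sqrt m$. With $E=\Theta(B^1)-\Theta(B^0)$, we obtain
$$g(B^0,B^1)+g(B^1,B^0)=\operatorname{tr}\big(E\,\Sigma(B^0)\,E\,\Sigma(B^1)\big)\le16\|E\|_F^2\le\frac{324s^2}{m}\le\frac{C\eta^4}{\tau}.\tag{6}$$
Both terms on the left are nonnegative, which completes the proof. ∎

## 5 Consequences for statistical estimation

We now observe $n$ independent samples from $P_B=N(0,\Sigma(B))$. Let $N(H,\eta,\delta)$ be the smallest $n$ for which some estimator, which may depend on $H$, satisfies $\ell(\hat B,B)\le\eta^2$ with probability at least $1-\delta$ for all $B\in\mathcal B(H)$. The proofs for this section are in Appendix D.

### 5.1 Bounds for every graph

**Theorem 8.** *For every $H$, $0<\eta\le1/50$ and $0<\delta\le1/8$,*
$$c\,\frac{\tau\log(1/\delta)}{\eta^4}\le N(H,\eta,\delta)\le C\,\frac{\tau\log(K/\delta)}{\eta^4}.$$

Together with (2), this answers the question in the title.

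**Corollary 9.** *Fix $\eta\le1/50$, let $H_p$ be a graph on $p\ge8$ nodes, and let $N_p=N(H_p,\eta,1/p)$.*

*(a) $N_p$ is polylogarithmic in $p$ if and only if $\tau(H_p)$ is. Likewise, $N_p=p^{o(1)}$ if and only if $\tau(H_p)=p^{o(1)}$.*

*(b) If $H_p$ is a forest, then $N_p\asymp\tau\eta^{-4}\log p$, where $\tau$ is the number of nodes on a longest path.*

### 5.2 Singleton separators and bounded treewidth

The factor $\log K$ in Theorem 8 comes from a union bound, and one might hope to remove it when $H$ has a simple junction tree. This is not possible.

**Theorem 10.** *Let $0<\eta\le1/50$.*

*(a) For all integers $\tau_0\ge2$ and $k$ with $\log\tau_0\le k\le\tau_0$, there is a graph of maximum degree at most four, whose junction tree has only singleton separators, such that*
$$\tau\asymp\tau_0,\qquad\log K\asymp k,\qquad N(H,\eta,1/8)\asymp\frac{\tau\log K}{\eta^4}.$$

*(b) For every sufficiently large $p$, there is a graph on $p$ nodes, of maximum degree at most eight and treewidth at most three, such that*
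$$N(H,\eta,1/8)\ge\frac{c\,p^2}{\eta^4\log^2p}.$$

For the complete graph, $K\le p2^p$, so Theorem 8 gives $N\le Cp^2/\eta^4$ at constant confidence. Knowing the graph in (b) therefore saves at most a factor of order $\log^2p$ over knowing nothing. Its hard models are well conditioned and have at most two parents per node.

## 6 Computational considerations

The function $S\mapsto\log\det\hat\Gamma_{SS}$ is submodular, by the Hadamard–Fischer inequality. Hence so is the objective of Algorithm 1. Each of its $p$ minimizations takes polynomially many function evaluations and arithmetic operations (Schrijver, 2000), whatever the treewidth. Narasimhan and Bilmes (2004) used submodular minimization in a related way, to find separators in undirected models.

The algorithm needs neither $H$ nor Gaussian errors. Suppose that $X$ is sub-Gaussian, that the moralized graph has degree at most $\Delta$, and that the eigenvalues of $\operatorname{cov}X$ lie in $[1/M,M]$. Theorem 1 of Cai et al. (2011) then provides a linear-programming estimator with
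$$\|\hat\Theta-(\operatorname{cov}X)^{-1}\|_2\le C_1\sqrt{\log p/n}$$
with probability at least $1-4/p$, for $n\ge C_1\log p$. Here $C_1$ depends only on $\Delta$, $M$ and the sub-Gaussian parameter.

**Corollary 11.** *In this setting, suppose the error variances agree within a factor $e^{\lambda_0}$. Run Algorithm 1 with $\hat\Gamma=\hat\Theta^{-1}$ and $\lambda=\lambda_0+3MC_1\sqrt{\log p/n}$. With probability at least $1-4/p$,*
$$\|\hat b_j-b_j\|^2_{\Sigma(B)}\le35\lambda a_j\qquad\text{for all }j\text{ with }4\lambda a_j\le1.$$

*Proof.* We may assume $\lambda\le1/4$. With $x=MC_1\sqrt{\log p/n}$, the matrix $\hat\Gamma$ lies between $(1+x)^{-1}\operatorname{cov}X$ and $(1-x)^{-1}\operatorname{cov}X$. Since $(1+x)/(1-x)\le e^{3x}$, condition (4) holds and Theorem 6 applies. ∎

With correctly specified variances, order $\tau^2\eta^{-4}\log p$ samples thus suffice in polynomial time. The error at each node also adapts to its actual number of ancestors.

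## 7 Discussion

When coefficients may be arbitrarily small, the difficulty of learning a linear causal network is set by the number of ancestors that the moralized graph permits. This number determines the score gap and the tolerance to misspecified variances up to universal constants. It also determines whether polylogarithmically many samples suffice.

Two questions remain open. At constant confidence, we determine the sample size of an individual graph only up to a factor $\log K$; Theorem 10(a) shows that our upper bound cannot be improved in terms of $\tau$ and $K$ alone in the range it covers. In addition, our statistical lower bounds use Gaussian errors, so they do not constrain methods that assume a definite amount of non-Gaussianity.

## Appendix A. Graph-theoretic arguments

**Proof of Lemma 2.** Take a funnel of size $\tau\ge2$ and give its root an artificial child. This produces a tree $\mathcal T$ with $\tau+1$ vertices. Identify each funnel node with the edge joining it to its child. Two edges of $\mathcal T$ share an endpoint exactly when the corresponding nodes are adjacent in the moralized graph of the funnel. By the same correspondence, any edge of $\mathcal T$, together with everything beyond it on one side, gives a funnel in $H$ rooted at that edge.

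Choose a vertex of $\mathcal T$ whose removal leaves components with at most $(\tau+1)/2$ vertices. Its incident edges correspond to pairwise adjacent nodes $x_1,\dots,x_k$. These are the roots of disjoint funnels of sizes $m_1\ge\dots\ge m_k$, with
$$m_2+\dots+m_k\ge\lfloor\tau/2\rfloor\ge\tau/3 .$$

If $k\le3$, the first two funnels each have size at least $\tau/6$. If $k\ge4$, discard the last two funnels except for their roots. Among $x_1,\dots,x_{k-2}$, make those with odd index parents of $x_{k-1}$, and those with even index parents of $x_k$. Let $m'$ be the sum of $m_i$ over even $i\le k-2$. Both new funnels have size at least $m'$, and
$$\tau/3\le\sum_{i=2}^{k-2}m_i+m_{k-1}+m_k\le2m'+2m_2\le4m'.$$
In either case, delete parentless nodes until both sizes equal $\lceil\tau/12\rceil$. ∎

## Appendix B. Matrix derivations

### B.1 Proof of Lemma 3

After dividing each $X_k$ by $\sqrt{\omega_k}$, we may assume $\Omega=I$. Then $X=A\epsilon$ with $A=(I-B)^{-T}$, and every principal minor of $A$ equals one. The matrix $U=\Sigma_{SS}^{-1/2}A_{S,\cdot}$ has orthonormal rows, and its columns in $S$ have determinant $e^{-F(S)/2}$. Hence $F(S)\ge0$. If $S$ is ancestral, then $\Sigma_{SS}=A_{SS}A_{SS}^T$, so $F(S)=0$.

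Put $S^+=S\cup\{j\}$ and write $X_j-b_{j,S}^TX=r^T\epsilon$. The vector $r$ is orthogonal to the rows of $U$, and
$$v:=\|r\|_2^2=e^{F(S^+)-F(S)}.$$
Append $r^T/\sqrt v$ to $U$ as row $j$, and let $Q$ be the square matrix formed by the columns in $S^+$. Row operations give $\det Q=e^{-F(S^+)/2}$. The singular values of $Q$ are at most one, so each is at least $\det Q$. Therefore
$$\|Q^{-1}-Q^T\|_2\le e^{F(S^+)/2}-e^{-F(S^+)/2}.$$
By Cramer's rule, $(Q^{-1})_{jj}=e^{-F(S)/2}/\det Q=\sqrt v$, whereas $Q_{jj}=r_j/\sqrt v$. Since $\sqrt v\le e^{F(S^+)/2}$, it follows that $r_j\ge v-(e^{F(S^+)}-1)$. Finally,
$$\|b_{j,S}-b_j\|_\Sigma^2=\|r-e_j\|_2^2=v+1-2r_j\le1-v+2(e^{F(S^+)}-1).$$
Now use $1-v\le F(S)-F(S^+)$, and $e^x-1\le2x$ on $[0,1]$. ∎

### B.2 Proof of Lemma 4

Let $V_j$ be the product of the weights over the ancestors of $j$ in $T$. For a node $j$ with parents $k_1,\dots,k_d$, put
$$R_i=\omega_j\prod_{l>i}V_{k_l}\quad(0\le i\le d),\qquad\alpha_i=\big(R_i(1-1/V_{k_i})\big)^{1/2}\quad(1\le i\le d).$$
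The inward equation is $X_j=\sum_i\alpha_iX_{k_i}+\epsilon_j$.

The parents of $j$ have disjoint ancestor sets and are therefore independent. Also $\alpha_i^2V_{k_i}=R_{i-1}-R_i$. By induction from the parentless nodes, $Z_i=X_j-\sum_{l\le i}\alpha_lX_{k_l}$ has variance $R_i$. In particular, $\operatorname{var}X_j=R_0=V_j$.

The pair $(X_{k_i},Z_{i-1})$ is independent of $X_{k_1},\dots,X_{k_{i-1}}$. Regressing $X_{k_i}$ on these variables and $X_j$ therefore gives
$$X_{k_i}=\frac{\alpha_i}{R_i}\Big(X_j-\sum_{l<i}\alpha_lX_{k_l}\Big)+\epsilon'_{k_i},\qquad\operatorname{var}\epsilon'_{k_i}=\frac{V_{k_i}R_i}{R_{i-1}}=1.\tag{7}$$
Given $X_j$, the proper ancestors of $j$ are independent of all other nodes. So the equations (7), applied in breadth-first order from $X_u\sim N(0,e^s)$, generate the same law. This is the outward model. Each of its equations involves only the clique $\{j,k_1,\dots,k_d\}$.

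For the bounds, note that $1\le R_i\le e^s$. Hence $\alpha_i^2\le e^s(1-1/V_{k_i})$, which gives the last claim, and $\sum_i\alpha_i^2\le se^s=:\kappa$. Distinct nodes of $T$ have disjoint parent sets. So in either model, the edges of the skeleton of $T$ contribute spectral norm at most $\sqrt\kappa$. The remaining edges in (7) form diagonal blocks of Frobenius norm at most $\kappa$. Finally, $\sqrt\kappa+\kappa\le1/8$. ∎

## Appendix C. Proofs for population-level results

### C.1 Proof of Theorem 6

The algorithm is invariant under scaling of $\hat\Gamma$, so assume $\sigma=1$. Fix $j$, and choose a topological order of $B$ that begins with $S_0=\mathrm{An}(j)\setminus\{j\}$, followed by $j$. Regression along this order gives $\hat\Gamma=\Sigma(B^\circ,\operatorname{diag}(d_k))$. Residual variances are monotone in the covariance matrix, so (4) implies $1\le d_k\le e^\lambda$.

Let $F$ be the function of Lemma 3 for this representation. Then
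$$\Phi(S)-F(S)=\sum_{k\in S}\Big(\log d_k-\frac1p\sum_l\log d_l+\lambda\Big)\in[0,2\lambda|S|].$$
Since $F$ vanishes on $S_0$ and $S_0\cup\{j\}$,
$$0\le F(\hat S_j)+F(\hat S_j\cup\{j\})\le\hat c_j\le4\lambda a_j .$$
If $\hat c_j\le1$, Lemma 3 gives $\|\hat b_j-b_j^\circ\|_{\hat\Gamma}^2\le3e^\lambda\hat c_j$. The vector $b_j$ is supported on $S_0$, so by Pythagoras' theorem,
$$\|b_j^\circ-b_j\|_{\hat\Gamma}^2=\|e_j-b_j\|_{\hat\Gamma}^2-d_j\le e^\lambda-1 .$$
As $\Sigma(B)\preceq\hat\Gamma$, the error is at most $6e^\lambda\hat c_j+2(e^\lambda-1)\le8\hat c_j+3\lambda$. ∎

### C.2 Proof of Theorem 7

The upper bound follows from Theorem 6 and $a_j\le\tau$. For the lower bound, give weight $e^\lambda$ to every node of the funnels in Lemma 2, so that $s=\lceil\tau/12\rceil\lambda\le1/100$. The two models in (3) are admissible and have the same covariance matrix. Any estimate of $B_{uu'}$ errs by at least $\rho/2$ for one of them. By (1), its loss is at least $\rho^2/9\ge s/18\ge\tau\lambda/216$. ∎

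## Appendix D. Proofs for statistical estimation

In all lower bounds we take $s=20\eta^2$, so that $\rho>3\eta$. By (1), an estimate with loss at most $\eta^2$ then decides whether $B_{uu'}$ equals $\rho$ or $0$. It therefore suffices to prove lower bounds for this testing problem.

### D.1 Proof of Theorem 8

*Lower bound.* Take $B^0,B^1$ from Section 4.3. Their Kullback–Leibler divergence is $g(B^0,B^1)/2\le C\eta^4/\tau$, by (6). By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12\exp(-Cn\eta^4/\tau)$. This sum can be at most $2\delta$ only if $n\ge c\tau\eta^{-4}\log(1/\delta)$.

*Upper bound.* Let $\hat\Sigma$ be the uncentered sample covariance matrix, $\Sigma=\Sigma(B)$, and $x=\eta^2/30$. Assume $n\ge C\tau x^{-2}\log(K/\delta)$. For $|S|\le\tau$, the Bartlett decomposition shows that $\log\det\hat\Sigma_{SS}-\log\det\Sigma_{SS}$ is a sum of independent variables $\log(\chi^2_{n-i+1}/n)$, for $i\le|S|$. Let $\hat F(S)$ be $\log\det\hat\Sigma_{SS}$ minus the known mean of this sum.

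For $|t|\le n/8$, the cumulant generating function of each summand has second derivative $\psi'((n-i+1)/2+t)\le16/n$, where $\psi'$ is the trigamma function. Chernoff's bound gives
$$\mathbb P\big(|\hat F(S)-F(S)|>x\big)\le2\exp\big(-nx^2/(32\tau)\big).$$
Also, for $|A|\le\tau$, we have $(1-x)\Sigma_{AA}\preceq\hat\Sigma_{AA}\preceq(1+x)\Sigma_{AA}$ except with probability $2e^{-cnx^2}$ (Vershynin, 2012, Corollary 5.35). With probability at least $1-\delta$, these bounds hold for $A$ and $A\setminus\{j\}$ for all $K$ pairs $(j,A)$ in Definition 1.

For each $j$, choose the pair minimizing $\hat F(A)+\hat F(S)$, where $S=A\setminus\{j\}$. Let $\hat b_j$ be the least-squares fit of $X_j$ on $X_S$. The set $\mathrm{An}(j)$ is a candidate, so $F(A)+F(S)\le4x$. Lemma 3 gives $\|b_{j,S}-b_j\|_\Sigma^2\le12x$.

Extend an orthonormal basis of the span of $X_S$ by the normalized population residual of $X_j$. The empirical Gram matrix of this basis is within $x$ of the identity, and the residual variance is $e^{F(A)-F(S)}\le e$. Hence $\|\hat b_j-b_{j,S}\|_\Sigma^2\le e\,x^2/(1-x)^2\le3x$. The loss is at most $2(12x+3x)=\eta^2$. ∎

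### D.2 Proof of Theorem 10(a)

We use Ingster's second-moment method, in the form used for hidden paths by Arias-Castro et al. (2008).

A *comb* is the funnel with *terminals* $y_1,\dots,y_w$, *spine* $u_1,\dots,u_w$, and edges $y_r\to u_r$ and $u_{r-1}\to u_r$. The *double comb* consists of the moralized graphs of two combs, the second marked with primes, and an edge between the roots $u=u_w$ and $u'=u'_w$.

*The graph.* Put
$$D=\lceil2\log_2(100\tau_0)\rceil,\qquad w=\lceil k/D\rceil,\qquad L=\max\{D,\lceil\tau_0/w\rceil\}.$$
Then $wD\asymp k$, $wL\asymp\tau_0$, $D\le L\le2^D$ and $2^{D/2}\ge100w$. Let $\mathcal U$ be a complete binary tree of depth $D$ in which each leaf is extended to a path of $L$ nodes, called a *tail*, with the leaf at its top. Form $H$ by making every terminal of the double comb the top node of its own copy of $\mathcal U$. The degree is at most four, and the blocks of $H$ are edges and triangles.

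Each copy of $\mathcal U$ has no triangles and is attached at one node, so a funnel meets it in a path or not at all. Hence $\tau\le CwL$ and $K\le p\,2^{2w}(|\mathcal U|^2+1)^{2w}$, which gives $\log K\le CwD$.

Conversely, let $J=(J_1,\dots,J_w)$ select one tail below each terminal of one comb. That comb, together with the paths from its terminals to the ends of these tails, is a funnel $T_J$. There are $2^{wD}$ such choices. Thus $\tau\asymp wL$ and $\log K\asymp wD$.

*The models.* Put $\lambda=s/(wL)$. Give weight $e^\lambda$ to the tail nodes of $T_J$ and weight one to its other nodes. All these weighted funnels are isomorphic, so the outward coefficient of an edge of $\mathcal U$ depends only on its depth. Extend the law $P_*$ of Section 3.3 to $H$ by using these outward equations on *all* edges of the trees. This law does not depend on the choice of tails.

For every $J$, we may replace the outward model on $T_J$ by the inward one. This represents $P_*$ as $(B_J,\Omega_J)$, where $\Omega_J$ equals $e^\lambda$ on the selected tails and one elsewhere. The additional tree edges have modulus at most $1/8$, with at most two per row and one per column. So $B_J\in\mathcal B(H)$ and $\|B_J\|_2\le1/2$. The entry $(B_J)_{uu'}$ is $\rho$ for the first comb and $0$ for the second.

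*The mixtures.* Fix a comb, and let $\bar P$ be the average of $P_{B_J}^{\otimes n}$ over uniform $J$. Let $\zeta_J\in\mathbb R^{wL}$ be the standardized errors of the selected tails under $P_*$. For one observation,
$$\Lambda_J:=\frac{dP_{B_J}}{dP_*}=e^{wL\lambda/2}\exp\Big(-\frac{e^\lambda-1}2\|\zeta_J\|_2^2\Big).$$
If $\gamma_i$ are the canonical correlations between $\zeta_J$ and $\zeta_{J'}$, a Gaussian integral gives
$$\mathrm E_*\Lambda_J\Lambda_{J'}=\prod_i\big(1-(1-e^{-\lambda})^2\gamma_i^2\big)^{-1/2}\le\exp\Big(\lambda^2\sum_i\gamma_i^2\Big).$$

The errors of a tail span the same space as its variables. Tails below different terminals are independent, because some $T_J$ contains both. So $\sum_i\gamma_i^2$ is a sum of contributions from the pairs $(J_r,J_r')$.

- If $J_r=J_r'$, the contribution is $L$. This has probability $2^{-D}$.
- Otherwise, suppose the two leaves meet at height $h$, which has probability $2^{h-1-D}$. By the Markov property, the only nonzero canonical correlation is the correlation of the leaves. Neighbors in the binary tree have squared correlation $1-e^{-L\lambda}\le1/2$, so the contribution is at most $4^{-h}$.

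Suppose $n\lambda^2L\le D/4$. Then $n\lambda^2\le1/4$, and
$$1+\chi^2(\bar P,P_*^{\otimes n})\le\big(1+2^{-D}e^{D/4}+2^{-D}\big)^w\le\big(1+2\cdot2^{-D/2}\big)^w\le e^{1/50}.$$
The mixtures for the two combs are therefore within total variation distance $0.15$ of each other. Hence
$$N\ge\frac{D}{4L\lambda^2}=\frac{(wL)(wD)}{4s^2}\ge\frac{c\,\tau\log K}{\eta^4}.$$
Theorem 8 supplies the matching upper bound. ∎

### D.3 Proof of Theorem 10(b)

We hide the direction of the edge $uu'$ in the parity of many weakly observable bits. The wiring is the standard reduction from parity to connectivity (Furst et al., 1984).

*The graph.* Let $m=\lceil\log_2(400p)\rceil$ and $w=\lfloor p/(6m+4)\rfloor$, and start from the double comb. For each $r\le w$, introduce *ports* $(r,i,k)$ for $0\le i\le m$ and $k\in\{0,1\}$, where $(r,m,0)=y_r$ and $(r,m,1)=y_r'$. For $1\le i\le m$ and $k,l\in\{0,1\}$, add a *link* node forming a triangle with $(r,i-1,k)$ and $(r,i,l)$. Add isolated nodes to reach $p$.

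The degree is at most eight. Eliminate the links, then the nonterminal ports layer by layer, then $y_1,y_1'$, and then $u_{r-1},y_r,u'_{r-1},y'_r$ for $r=2,\dots,w$. No node has more than three neighbors when it is eliminated, so the treewidth is at most three.

*The models.* Put $\mu=e^{-s/w}$ and $\beta^2=1-\mu\le s/w$. Give the terminals weight $1/\mu$ and the spines weight one. Let $B^0,B^1$ be the resulting models (3) on the double comb. Let $\Psi_0(z)$ be the sum of the squared residuals of $B^0$ at all its nodes except the $y_r$. Define $\Psi_1$ from $B^1$, omitting the $y'_r$. Equality of the inverse covariance matrices in (3) reads
$$\Psi_0(z)+\mu\sum_rz_{y_r}^2=\Psi_1(z)+\mu\sum_rz_{y_r'}^2.\tag{8}$$

Fix $\theta\in\{0,1\}$ and signs $\chi_{ri}$ with $\prod_i\chi_{ri}=(-1)^\theta$ for every $r$. Call the link $(r,i,k,l)$ *active* if $(-1)^{k+l}=\chi_{ri}$. For each $r$, the ports and active links form two disjoint alternating paths. Define $B_\chi$ as follows.

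- On the double comb, use $B^\theta$.
- Direct one path from $(r,0,0)$ to $(r,m,\theta)$, and the other from $(r,m,1-\theta)$ to $(r,0,1)$.
- Make each inactive link a child of both its ports.

All new edges have coefficient $\beta$, and all error variances equal one. The first path ends at a parentless node of $B^\theta$, and the inactive links have no children. Thus $B_\chi\in\mathcal B(H)$. There are at most three new entries per row and two per column, so $\|B_\chi\|_2\le1/4+\sqrt6\beta\le1/2$.

*The likelihood.* Expand $z^T\Theta(B_\chi)z$ as a sum of squared residuals. The paths contribute $(1+\beta^2)z_v^2$ for each of their nodes and $-2\beta z_vz_{v'}$ for each of their edges, plus the boundary terms
$$\mu z_{(r,m,\theta)}^2-z_{y_r}^2-z_{y_r'}^2-\beta^2z^2_{(r,0,1)} .$$
By (8), the sum of $\Psi_\theta$ and the boundary terms does not depend on $\theta$.

In layer $(r,i)$, write $z_k$ and $z'_l$ for the coordinates of the ports on its two sides, and $z_{kl}$ for those of the links. Activating a link changes the quadratic form by $\beta^2(z_{kl}^2-(z_k+z_l')^2)$. Therefore
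$$z^T\Theta(B_\chi)z=q(z)+\beta^2\sum_{r,i}\chi_{ri}\,z^TM_{ri}z,$$
where $q$ depends on neither $\chi$ nor $\theta$, and the symmetric matrix $M_{ri}$ is given by
$$z^TM_{ri}z=\tfrac12\sum_{k,l}(-1)^{k+l}z_{kl}^2-(z_0-z_1)(z_0'-z_1').$$

Let $h_{ri}=-\frac{n\beta^2}2\operatorname{tr}(M_{ri}\hat\Sigma)$. Since $\det\Theta(B_\chi)=1$, the likelihood is a fixed function times $\exp(\sum\chi_{ri}h_{ri})$. Let $\bar P_\theta$ be the uniform mixture over the admissible $\chi$. Using $e^{\chi h}=\cosh h\,(1+\chi\tanh h)$ and averaging, we find
$$\frac{d\bar P_1}{d\bar P_0}=\prod_{r=1}^w\frac{1-Y_r}{1+Y_r},\qquad Y_r=\prod_{i=1}^m\tanh h_{ri}.\tag{9}$$

*Bounding $Y_r$.* Fix $B=B_\chi$ and $\Sigma=\Sigma(B)$. With $W=I-\Theta(B)=B+B^T-BB^T$, we have $\Sigma=I+W+W\Sigma W$. By Lemma 4, every edge at a port or link $v$ has modulus at most $2\beta$, so $\|We_v\|_2\le C\beta$. On the support of $M_{ri}$, the matrix $B+B^T$ vanishes and the entries of $BB^T$ are $O(\beta^2)$. Thus the entries of $\Sigma-I$ are $O(\beta^2)$ there. As $\operatorname{tr}M_{ri}=0$, we get $|\operatorname{tr}(M_{ri}\Sigma)|\le C\beta^2$.

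For signs $t_i$, the matrix $M=\sum_it_iM_{ri}$ has $\|M\|_2\le2$ and $\|M\|_F^2=3m$. The eigenvalues of $4\beta^2\Sigma M$ therefore lie in $[-1/2,1/2]$, where $-\log(1+x)\le-x+x^2$. Consequently,
$$\mathrm E\exp\Big(4\sum_it_ih_{ri}\Big)=\det(I+4\beta^2\Sigma M)^{-n/2}\le\exp(Cmn\beta^4).$$
Now use $|\tanh h|\le|h|\le e^{4|h|}/(4e)$ and sum over the $2^m$ sign patterns. If $Cn\beta^4\le1$, this gives
$$\mathrm E|Y_r|\le(2e)^{-m}e^{Cmn\beta^4}\le2^{-m}.$$

By Markov's inequality, $\sum_r|Y_r|\le1/20$ with $\bar P_0$-probability at least $0.95$. On this event, the ratio (9) is at least $0.9$. The two error probabilities of any test then sum to at least $0.85$. Hence
$$N\ge c\beta^{-4}\ge\frac{cw^2}{s^2}\ge\frac{c'p^2}{\eta^4\log^2p}.\qquad∎$$

## References

B. Aragam, A. Amini, and Q. Zhou. Globally optimal score-based learning of directed acyclic graphs in high-dimensions. *NeurIPS*, 2019.

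E. Arias-Castro, E. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 36, 2008.

T. Cai, W. Liu, and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA*, 106, 2011.

H. Chang and J. Kim. Identifiability of the minimum-trace directed acyclic graph and hill climbing algorithms without strict local optima under weakly increasing error variances. arXiv:2508.05706, 2025.

W. Chen, M. Drton, and Y. S. Wang. On causal discovery with an equal-variance assumption. *Biometrika*, 106, 2019.

C. Daskalakis, V. Kandiros, and R. Yao. Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164, 2025.

M. Furst, J. Saxe, and M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory*, 17, 1984.

M. Gao, W. M. Tai, and B. Aragam. Optimal estimation of Gaussian DAG models. *AISTATS*, 2022.

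A. Ghoshal and J. Honorio. Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*, 2018.

P. Loh and P. Bühlmann. High-dimensional learning of linear causal networks via inverse covariance estimation. *JMLR*, 15, 2014. arXiv:1311.3492.

M. Narasimhan and J. Bilmes. PAC-learning bounded tree-width graphical models. *UAI*, 2004.

J. Peters and P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 101, 2014.

J. Robins, R. Scheines, P. Spirtes, and L. Wasserman. Uniform consistency in causal inference. *Biometrika*, 90, 2003.

A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 80, 2000.

R. Shachter and C. R. Kenley. Gaussian influence diagrams. *Management Science*, 35, 1989.

D. Shin, B. Kang, I. Lee, and G. Park. Hold-out scoring for efficient Gaussian DAG learning. arXiv:2610.02785, 2026.

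D. Strieder, T. Freidling, S. Haffner, and M. Drton. Confidence in causal discovery with linear causal models. *UAI*, 2021.

S. van de Geer and P. Bühlmann. $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *Annals of Statistics*, 41, 2013.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press, 2012.

R. Zhao. How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256, 2026.
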